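\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\minrk}{minrk}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Conf}{\mathfrak{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\SC}{\textsc{Storage Capacity}}
\newcommand{\DIC}{\textsc{Dual Index Coding}}
\newcommand{\DMR}{\textsc{Dual Minrank}}
\newcommand{\DC}{\textsc{Dual Coloring}}

\begin{document}

\title{{\bf Smaller Kernels for Storage Capacity\\ and Dual Index Coding}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given an undirected graph and an integer $k$, the \SC{} problem asks whether the graph can store $k$ symbols so that every vertex is repairable from its neighbors. The \DIC{} and \DMR{} problems ask whether a general or a linear index code for the graph can save $k$ transmissions. Haviv (2025) gave kernels with $3k-3$ vertices for all three problems.

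We improve each of these bounds. For \DMR{}, we obtain kernels with $(2+o(1))k$ vertices over every fixed finite field, and with $(2+\varepsilon)k$ vertices for every fixed field and $\varepsilon>0$. For the two non-linear problems over a fixed alphabet of size $q$, the leading constant drops below $2.3$. It equals $2$ when $q$ is a perfect square and tends to $2$ as $q$ grows. Our kernels are induced subgraphs of the input. We show that unless $\mathsf{P}=\mathsf{NP}$, no kernelization for these problems that outputs a subgraph of its input achieves $2k-k^\delta$ vertices, for any $\delta>0$. As a by-product, we get a kernel with $2k-2$ vertices for \DC{}, improving the $(2+\varepsilon)k$ bound of Li, Ding, Yang, and Rong (Theor. Comput. Sci., 2021).
\end{abstract}

\section{Introduction}

Consider a network of servers, each holding one symbol, in which the content of a failed server has to be rebuilt from the servers adjacent to it. A \emph{storage code} for a graph $G=(V,E)$ over the alphabet $[q]$ is a set $\mathcal{C}\subseteq[q]^V$ on which every coordinate is a function of the coordinates of its neighbors. The storage capacity $\Capa_q(G)$ is the largest value of $\log_q|\mathcal{C}|$ over such codes. It was introduced by Mazumdar~\cite{Maz} and by Shanmugam and Dimakis~\cite{SD}, and it is also studied under the name guessing number~\cite{CM,ARS}.

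In the index coding problem of Birk and Kol~\cite{BK}, a sender holds $x\in[q]^V$, and every vertex $v$ wants $x_v$ while knowing the symbols of its neighbors. The least number of symbols of $[q]$ that the sender must broadcast is denoted by $\Ind_q(G)$. For linear codes over a field $\F$, the optimum is Haemers' minrank $\minrk_\F(G)$~\cite{Hae,BBJK}. This is the least rank of a matrix in $\F^{V\times V}$ that \emph{represents} $G$, meaning that its diagonal entries are nonzero and that it vanishes on all pairs of distinct non-adjacent vertices.

Haviv~\cite{Hav} studied these quantities within parameterized complexity. For an $n$-vertex graph $G$ and a parameter $k\geq0$, the problems $\SC_q$, $\DIC_q$, and $\DMR_\F$ ask, respectively, whether
\[\Capa_q(G)\geq k,\qquad \Ind_q(G)\leq n-k,\qquad \minrk_\F(G)\leq n-k.\]
We say that such a problem has a \emph{kernel with $f(k)$ vertices} if a polynomial-time algorithm maps every instance $(G,k)$ to an equivalent instance $(G',k')$ with $k'\leq k$, which is either the trivial YES instance (no vertices and $k'=0$) or satisfies $k'\geq1$ and $|V(G')|\leq f(k')$. The main result of~\cite{Hav} is that all three problems have kernels with $3k-3$ vertices. We know of no later improvement.

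That result adapts the crown reductions of Chor, Fellows, and Juedes~\cite{CFJ}. They obtained the same bound for \DC{}, which asks whether $\chi(G)\leq n-k$. For that problem, Li, Ding, Yang, and Rong~\cite{LDYR} later achieved $(2+\varepsilon)k$ vertices for every fixed $\varepsilon>0$ (see also~\cite{AK}).

\subsection{Our Contribution}

We give smaller kernels for all three coding problems, over every alphabet and every field. We begin with the linear setting.

\begin{theorem}\label{thm:MR}
For every field $\F$ and every $\varepsilon>0$, $\DMR_\F$ has a kernel with $(2+\varepsilon)k$ vertices. For every finite field $\F$, it has a kernel with $2k+k/\sqrt{\log_2(k+1)}$ vertices.
\end{theorem}

\noindent
For an infinite field, the algorithm contains a finite table that depends on $\F$ and $\varepsilon$.

For the non-linear problems, the leading constant depends on the alphabet. Put
\[c_2=\frac{7}{\log_2 9}\approx2.208,\qquad c_3=\frac{5}{\log_3 11}\approx2.291,\qquad c_5=\frac94,\]
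and for every other $q\geq4$, put
\begin{equation}\label{eq:cq}
c_q=\frac{5}{\log_q(a^3b^2)},\qquad\text{where } a=\lfloor\sqrt q\rfloor \text{ and } b=\lfloor q/a\rfloor.
\end{equation}
These constants satisfy $2\leq c_q<2.3$ and $c_q=2+O(1/(\sqrt q\log q))$, and $c_q=2$ for perfect squares (Lemma~\ref{lem:constants}).

\begin{theorem}\label{thm:Cap}
For every integer $q\geq2$, $\SC_q$ has a kernel with $c_q k$ vertices. If $q$ is a perfect square, it has a kernel with $2k-1$ vertices.
\end{theorem}

\begin{theorem}\label{thm:Ind}
For every integer $q\geq2$, $\DIC_q$ has a kernel with $c_q\cdot(k+\log_q k+3)$ vertices. If $q$ is a perfect square, it has a kernel with $2k-1$ vertices.
\end{theorem}

All these kernels can simultaneously be made to have at most $\frac52(k-1)$ vertices, so they improve on $3k-3$ for every $k\geq2$. Like those of~\cite{Hav}, they are induced subgraphs of the input. Our next result shows that algorithms that only delete vertices and edges cannot go below the constant $2$. Within this class, Theorem~\ref{thm:MR} and the square case of Theorems~\ref{thm:Cap} and~\ref{thm:Ind} thus determine the optimal leading constant, assuming $\mathsf{P}\neq\mathsf{NP}$.

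\begin{theorem}\label{thm:lower}
Fix an integer $q\geq2$, a field $\F$, and $\delta>0$. Unless $\mathsf{P}=\mathsf{NP}$, none of $\SC_q$, $\DIC_q$, and $\DMR_\F$ has a polynomial-time algorithm that maps every instance $(G,k)$ with sufficiently large $k$ to an equivalent instance whose graph is a subgraph of $G$ with at most $2k-k^\delta$ vertices.
\end{theorem}

Our method also removes the $\varepsilon$ from the result of~\cite{LDYR}.

\begin{theorem}\label{thm:color}
\DC{} has a kernel with $2k-2$ vertices.
\end{theorem}

The kernels are based on crowns whose single vertices are replaced by factor-critical graphs on which coding does no better than a matching. We call such graphs tight. Removing such a crown changes the optimum by a known integer. This holds even for non-linear index coding, where disjoint graphs cannot in general be treated separately~\cite{AHLSW}. After the reduction, the graph splits into pieces that each store close to half a symbol per vertex or more.

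The closest earlier results are~\cite{Hav} and~\cite{LDYR}, and the first part of Theorem~\ref{thm:MR} is the minrank analogue of the latter. For $q\geq3$, ordinary crowns would suffice if removed exhaustively, in the spirit of Nemhauser and Trotter~\cite{NT}. The gain there comes from codes on odd cycles, which we take or adapt from~\cite{CM,ARS,EB}. Theorem~\ref{thm:lower} combines an entropy analysis of graphs with long subdivided edges with the known idea of iterating a kernelization~\cite{CFKX,CFM}.

Two questions remain open. We do not reach the constant $2$ for the non-linear problems when $q$ is not a square, and Theorem~\ref{thm:lower} says nothing about kernels that are not subgraphs of the input.

\subsection{Outline}
Section~\ref{sec:prelim} gathers the facts we need on codes and matchings. Section~\ref{sec:kernels} proves Theorems~\ref{thm:MR}, \ref{thm:Cap}, \ref{thm:Ind}, and~\ref{thm:color} and derives fixed-parameter algorithms. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

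\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Graphs are simple and undirected. We write $|G|$ for the number of vertices of $G$, $G[X]$ for the subgraph induced by $X$, $K_0$ for the graph without vertices, and $C_s$ for the cycle of length $s$. The independence, chromatic, and clique cover numbers are denoted by $\alpha$, $\chi$, and $\overline\chi$.

\subsection{Storage Capacity, Index Coding, and Minrank}

The \emph{confusion graph} $\Conf_q(G)$ has vertex set $[q]^V$. Two words are adjacent in it if they differ at some vertex of $G$ and agree on all neighbors of that vertex. Its independent sets are exactly the storage codes, and (see~\cite[Section~2]{Hav})
\[\Capa_q(G)=\log_q\alpha(\Conf_q(G)),\qquad \Ind_q(G)=\lceil\log_q\chi(\Conf_q(G))\rceil.\]

To treat all problems together, let the \emph{saving} $\sigma(G)$ be one of
\[\Capa_q(G),\qquad |G|-\Ind_q(G),\qquad |G|-\minrk_\F(G),\qquad |G|-\overline\chi(G).\]
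Each problem asks whether $\sigma(G)\geq k$, where for \DC{} we pass to the complement graph. Put $\sigma^*=\Capa_q$ in the second case and $\sigma^*=\sigma$ in the others.

\begin{lemma}\label{lem:basic}
Let $G=(V,E)$ be a graph, and let $V=X\cup Y$ be a partition.
\begin{enumerate}
\item\label{b:sand} $|G|-\overline\chi(G)\leq\sigma(G)\leq\sigma^*(G)$. In particular, $\sigma(G)$ is at least the size of any matching of $G$.
\item\label{b:super} $\sigma(G)\geq\sigma(G[X])+\sigma(G[Y])$.
\item\label{b:del} $\sigma(G)\leq\sigma(G[X])+|Y|$. In particular, $\sigma(G)\leq|G|-\alpha(G)$.
\item\label{b:sum} If no edge joins $X$ and $Y$, and $\sigma^*(G[Y])\leq r$ for an integer $r$, then $\sigma(G)\leq\sigma(G[X])+r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For clique covers all items are immediate. For the other savings, Items~\ref{b:sand} and~\ref{b:super} are standard and are proved in~\cite[Section~2.2]{Hav}. For minrank, Item~\ref{b:del} follows by passing to a principal submatrix, and Item~\ref{b:sum} holds because every representing matrix is block diagonal.

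It remains to prove Items~\ref{b:del} and~\ref{b:sum} in the non-linear cases. Write $\Conf$, $\Conf_X$, and $\Conf_Y$ for the confusion graphs of $G$, $G[X]$, and $G[Y]$. For each $y\in[q]^Y$, the words that equal $y$ on $Y$ induce a copy of $\Conf_X$ in $\Conf$, and these copies partition the vertices of $\Conf$. Hence $\alpha(\Conf)\leq q^{|Y|}\alpha(\Conf_X)$ and $\chi(\Conf)\geq\chi(\Conf_X)$. This gives Item~\ref{b:del}. Its second part holds because edgeless graphs have saving $0$.

Suppose that no edge joins $X$ and $Y$. Then an independent set of $\Conf$ projects to independent sets of $\Conf_X$ and $\Conf_Y$, so $\alpha(\Conf)\leq\alpha(\Conf_X)\cdot q^r$. Moreover, in a proper coloring of $\Conf$, each of the $q^{|Y|}$ copies uses at least $\chi(\Conf_X)$ colors, while each color appears in at most $\alpha(\Conf_Y)\leq q^r$ copies. Thus $\chi(\Conf)\geq q^{|Y|-r}\chi(\Conf_X)$. As $r$ is an integer, $\Ind_q(G)\geq\Ind_q(G[X])+|Y|-r$.
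\end{proof}

The next lemma is a form of the duality from~\cite{AHLSW,Maz}.

\begin{lemma}\label{lem:dual}
Every graph $G$ on $n\geq1$ vertices satisfies $n-\Ind_q(G)\geq\lfloor\Capa_q(G)-\log_q n-1\rfloor$.
\end{lemma}

\begin{proof}
Let $\mathcal{C}\subseteq\mathbb{Z}_q^n$ be a largest storage code, and put $p=|\mathcal{C}|/q^n$. Every translate of $\mathcal{C}$ is a storage code. Choose $s=\lfloor (n\ln q)/p\rfloor+1$ translates independently at random. The expected number of uncovered words is at most $q^ne^{-ps}<1$. Hence $\chi(\Conf_q(G))\leq s\leq qn/p$, and the claim follows by taking logarithms.
\end{proof}

Call a subspace of $\F^V$ a \emph{linear storage code} if on it every coordinate is a linear combination of the coordinates of its neighbors. The null space of a representing matrix is such a code. Conversely, the repair equations of such a code form a representing matrix that annihilates it. The largest dimension of a linear storage code is therefore $|G|-\minrk_\F(G)$~\cite{SD}.

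\subsection{Codes on Odd Cycles}

\begin{lemma}\label{lem:constants}
For every $q\geq2$ we have $2\leq c_q<2.3$, with $c_q=2$ if $q$ is a perfect square. Moreover, $c_q=2+O(1/(\sqrt q\log q))$.
\end{lemma}

\begin{proof}
We may assume that $c_q$ is given by~\eqref{eq:cq}. The inequalities $\lfloor\sqrt q\rfloor^5\leq a^3b^2\leq q^{5/2}$ give everything except the bound $2.3$, which amounts to $a^3b^2>q^{50/23}$. For $q=4,6,7,8$ this holds with $a^3b^2=32,72,72,128$. For $q\geq9$ we have $b\geq a\geq3$ and $q<a(b+1)$, so $ab>3q/4$. Hence $a^3b^2>\frac{9a}{16}q^2>(a+1)^{8/23}q^2>q^{50/23}$.
\end{proof}

In the following proof, the code with all-ones matrices is that of Atkins, Rombach, and Skerman~\cite{ARS}, which extends~\cite{CM}. Allowing zero entries follows the use of subgraphs of de Bruijn graphs by Elishco and Barg~\cite{EB}.

\begin{lemma}\label{lem:cycles}
For all $q\geq3$ and $m\geq1$, we have $\Capa_q(C_{2m+1})\geq(2m+1)/c_q$.
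\end{lemma}

\begin{proof}
A triangle has capacity $2$, so let $m\geq2$ and $s=2m+1$. Let $P_1,\ldots,P_s$ be $0/1$ matrices, with at most $q$ ones each, whose product is defined and square. The trace of the product counts the sequences $j_0,\ldots,j_s$ with $j_s=j_0$ and $P_i(j_{i-1},j_i)=1$ for all $i$. Encode such a sequence by storing at vertex $i$ the pair $(j_{i-1},j_i)$, which takes at most $q$ values. The two neighbors of $i$ reveal $j_{i-1}$ and $j_i$. So $C_s$ has a storage code of size $\tr(P_1\cdots P_s)$.

For $q\notin\{3,5\}$, alternate $m$ times between the all-ones matrices of dimensions $a\times b$ and $b\times a$, and end with the all-ones $a\times a$ matrix. The trace is $a^{m+1}b^m$. This is at least $(a^3b^2)^{s/5}=q^{s/c_q}$, because $b\geq a$ and $m/s\geq2/5$.

For $q\in\{3,5\}$ and $m\geq4$, a matching gives capacity at least $m\geq4s/9\geq s/c_q$. For $m\in\{2,3\}$, put
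\[F=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad P=\begin{pmatrix}1&1&1\\1&1&0\end{pmatrix},\qquad J=\begin{pmatrix}1&1\\1&1\end{pmatrix}.\]
For $q=3$, use $\tr(F^5)=11$ and $\tr(F^7)=29>11^{7/5}$. For $q=5$, use $\tr((PP^{\top})^2J)=41>5^{20/9}$ and $\tr((PP^{\top})^3J)=187>5^{28/9}$.
\end{proof}

\subsection{Gallai--Edmonds Decomposition}

A graph is \emph{factor-critical} if it has at least one vertex and deleting any one vertex leaves a graph with a perfect matching. We use two classical facts.

\begin{theorem}[Gallai--Edmonds; see~\cite{LP}]\label{thm:GE}
Given a graph $G=(V,E)$, one can find in polynomial time a partition $V=D\cup A\cup B$ such that no edge joins $D$ and $B$, every component of $G[D]$ is factor-critical, $G[B]$ has a perfect matching, and the vertices of $A$ can be matched into distinct components of $G[D]$.
\end{theorem}

\begin{lemma}[see~\cite{LP}]\label{lem:nice}
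The vertex set of a factor-critical graph $K$ with $|K|\geq3$ can be partitioned into one odd cycle and a matching.
\end{lemma}

\begin{proof}
Take an edge $uv$ and perfect matchings $M_u$ of $K-u$ and $M_v$ of $K-v$. Their symmetric difference contains an alternating path of even length from $u$ to $v$. With $uv$ it forms an odd cycle, and $M_u$ matches the vertices outside it among themselves.
\end{proof}

\section{Kernels for Storage Capacity and Dual Index Coding}\label{sec:kernels}

Throughout this section, $\sigma$ is any of the four savings.

\subsection{Reduction Rule}

A factor-critical graph $K$ on $2m+1$ vertices satisfies $\sigma^*(K)\geq m$. We call it \emph{tight} if $\sigma^*(K)=m$. A single vertex is tight. Note that for index coding, tightness is defined through the storage capacity.

\begin{definition}
A \emph{tight crown decomposition} of $G=(V,E)$ is a partition $V=C\cup H\cup R$ with $C\neq\emptyset$ such that every component of $G[C]$ is a tight factor-critical graph, no edge joins $C$ and $R$, and the vertices of $H$ can be matched into distinct components of $G[C]$. Its \emph{value} is $|H|+\sum_K(|K|-1)/2$, where $K$ ranges over the components of $G[C]$.
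\end{definition}

\begin{lemma}\label{lem:crown}
If $V=C\cup H\cup R$ is a tight crown decomposition of $G$ of value $\mu$, then $\sigma(G)=\sigma(G[R])+\mu$.
\end{lemma}

\begin{proof}
The matching of $H$ uses at most one vertex of each component of $G[C]$. By factor-criticality, it extends to a matching of size $\mu$ in $G[C\cup H]$. Items~\ref{b:sand} and~\ref{b:super} of Lemma~\ref{lem:basic} give $\sigma(G)\geq\sigma(G[R])+\mu$. For the converse, remove $H$ using Item~\ref{b:del}. Then remove the components $K$ of $G[C]$ one at a time, using Item~\ref{b:sum} with $r=(|K|-1)/2$.
\end{proof}

Tightness may be expensive to test, so we test it only up to a size threshold. For an integer $t\geq2$, a \emph{$t$-partition} of a graph is a partition of its vertices in which every part induces an edge, a factor-critical graph that is not tight, or a factor-critical graph on at least $2t+1$ vertices. In particular, no part is a single vertex.

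\begin{lemma}\label{lem:find}
Given a graph $G$, an integer $t\geq2$, and an oracle for the tightness of factor-critical graphs on at most $2t-1$ vertices, one can find in polynomial time a tight crown decomposition or a $t$-partition of $G$.
\end{lemma}

\begin{proof}
Compute $D,A,B$ as in Theorem~\ref{thm:GE}. Let $\Gamma$ be the bipartite graph between $A$ and the components of $G[D]$, in which a vertex is joined to the components where it has a neighbor. Let $\mathcal{K}$ be the set of tight components on at most $2t-1$ vertices, and let $M$ be a maximum matching of $\Gamma[A\cup\mathcal{K}]$.

Suppose that $M$ misses some member of $\mathcal{K}$. Let $\mathcal{K}'$ consist of that member and all members of $\mathcal{K}$ reachable from it by $M$-alternating paths in $\Gamma[A\cup\mathcal{K}]$. Let $H\subseteq A$ be the neighborhood of $\mathcal{K}'$. As there is no augmenting path, $M$ matches every vertex of $H$, and its partner lies in $\mathcal{K}'$. Let $C$ be the union of the members of $\mathcal{K}'$. All edges leaving $C$ end in $H$, so $C$, $H$, and the remaining vertices form a tight crown decomposition.

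Otherwise, augment $M$ to a maximum matching of $\Gamma$. Augmentation keeps $\mathcal{K}$ covered, and by Theorem~\ref{thm:GE} the result covers $A$. Every matched component, together with its partner in $A$, has a perfect matching, and so does $G[B]$. The edges of these matchings and the unmatched components, none of which is in $\mathcal{K}$, form a $t$-partition.
\end{proof}

\subsection{The Saving of a Reduced Graph}

\begin{lemma}\label{lem:density}
Let $G$ be a graph on $n\geq1$ vertices that has a $t$-partition, where $t\geq2$.
\begin{enumerate}
\item\label{d:all} For every saving, $\sigma(G)\geq\lceil2n/5\rceil$.
\item\label{d:lin} For minrank and clique cover, $\sigma(G)\geq\lceil n/(2+1/t)\rceil$. If $t\geq n$, then $\sigma(G)\geq\lceil n/2\rceil$.
\item\label{d:cap} If $\sigma^*=\Capa_q$ and $t\geq5$, then $\Capa_q(G)\geq n/c_q$.
\item\label{d:sq} If $q$ is a perfect square, then $n-\Ind_q(G)\geq\lfloor n/2\rfloor$.
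\end{enumerate}
\end{lemma}

\begin{proof}
For the first three items we add up bounds for the parts, using Item~\ref{b:super} of Lemma~\ref{lem:basic}.

For Item~\ref{d:all}, clique covers save $1$ on an edge, $2$ on a triangle, and at least $m$ on a factor-critical graph with $2m+1\geq5$ vertices. The triangle is the only factor-critical graph on three vertices. Hence the integer $n-\overline\chi(G)$ is at least $2n/5$.

For Item~\ref{d:lin}, the saving is an integer, so a non-tight part on $2m+1$ vertices saves at least $m+1$. Thus edges and non-tight parts save at least half their size. Every other part has at least $2t+1$ vertices and saves at least a $t/(2t+1)$ fraction of its size. If $t\geq n$, there are no such parts.

For Item~\ref{d:cap}, edges satisfy the bound because $c_q\geq2$. For $q\geq3$, the other parts satisfy it by Lemmas~\ref{lem:nice} and~\ref{lem:cycles}. Let $q=2$, and consider a part on $2m+1$ vertices. If $m\geq5$, its capacity is at least $m\geq\frac5{11}(2m+1)$, and $c_2>11/5$. If $1\leq m\leq4$, it is not tight, so it has a storage code with at least $2^m+1$ words. It then suffices that $(2^m+1)^7\geq9^{2m+1}$, which holds for $m=1,2,3,4$.

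For Item~\ref{d:sq}, write $q=a^2$ and view each symbol as two digits in $\mathbb{Z}_a$. By Lemma~\ref{lem:nice}, the vertices can be partitioned into cycles, where an edge counts as a cycle of length two. Orient the cycles. For each vertex, broadcast the sum of its second digit and the first digit of its successor. Every vertex knows the symbols of its predecessor and successor, so it recovers both of its digits. The $n$ broadcast digits fit into $\lceil n/2\rceil$ symbols.
\end{proof}

\subsection{The Kernelization Algorithm}

The algorithm uses a threshold $t\geq2$, fixed at the start of the run, and an integer-valued function $L$ such that every graph $G'$ with a $t$-partition satisfies $\sigma(G')\geq L(|G'|)$. We always set $L(0)=0$. By Item~\ref{d:all} of Lemma~\ref{lem:density}, we may and do replace every choice of $L(n)$ below by its maximum with $\lceil2n/5\rceil$.

\begin{tcolorbox}
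Input: A graph $G$ and an integer $k\geq0$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:find} to $G$. If it finds a tight crown decomposition $C\cup H\cup R$ of value $\mu$, replace $(G,k)$ by $(G[R],k-\mu)$ and repeat this step.
\item Now $G$ has a $t$-partition. If $k\leq L(|G|)$, output $(K_0,0)$.
\item Otherwise, output $(G,k)$.
\end{enumerate}
\end{tcolorbox}

Every repetition removes a vertex, so the running time is polynomial whenever the tightness tests and the evaluation of $L$ are. By Lemma~\ref{lem:crown} and the choice of $L$, the output is equivalent to the input, and the parameter never increases. An output $(G',k')$ of the last step, with $n'=|G'|$, satisfies
\begin{equation}\label{eq:out}
0\leq L(n')\leq k'-1.
\end{equation}
In particular, $n'\leq\frac52(k'-1)$. It remains to choose $t$ and $L$.

\begin{proof}[Proof of Theorem~\ref{thm:MR}]
Take $L(n')=\lceil n'/(2+1/t)\rceil$, as permitted by Item~\ref{d:lin} of Lemma~\ref{lem:density}. By~\eqref{eq:out}, $n'\leq(2+1/t)(k'-1)$. For an arbitrary field, let $t=\max(2,\lceil1/\varepsilon\rceil)$. Only finitely many graphs can be tested for tightness, and the answers are stored in a table.

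For a finite field and an input on $n\geq1$ vertices, let $t=\lceil\sqrt{\log_2(n+2)}\rceil$. Tightness is tested by trying at most $|\F|^{(2t-1)^2}$ matrices, a number polynomial in $n$. If $k'\leq n$, then $1/t\leq1/\sqrt{\log_2(k'+1)}$, and the bound follows. If $k'>n$, it holds because $n'\leq n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Cap}]
Take $t=5$, so that each tightness test takes constant time. Take $L(n')=\lfloor n'/c_q\rfloor$, using Item~\ref{d:cap} of Lemma~\ref{lem:density}. Since $c_q=u/\log_q w$ for fixed integers $u$ and $w$, we can evaluate $L$ by comparing integer powers. By~\eqref{eq:out}, $n'<c_qk'$. For a square $q$, this reads $n'\leq2k'-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Ind}]
Take $t=5$ and $L(n')=\lfloor n'/c_q-\log_qn'-1\rfloor$. This is valid by Lemma~\ref{lem:dual} and Item~\ref{d:cap} of Lemma~\ref{lem:density}, and it is evaluated as above. For $n'\geq1$, inequality~\eqref{eq:out} and $n'\leq\frac52k'$ give
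\[n'<c_q\cdot(k'+\log_qn'+1)\leq c_q\cdot(k'+\log_qk'+3).\]
For a square $q$, Item~\ref{d:sq} allows $L(n')=\lfloor n'/2\rfloor$, which gives $n'\leq2k'-1$.
\end{proof}

For clique covers, tightness can be tested at every size. We use the theorem that one can decide in polynomial time whether the vertices of a graph can be partitioned into edges and triangles~\cite{CHP,HK}.

\begin{proof}[Proof of Theorem~\ref{thm:color}]
We claim that a factor-critical graph $K$ on $2m+1$ vertices satisfies $\overline\chi(K)\leq m$ if and only if it can be partitioned into edges and triangles. Such a partition clearly has at most $m$ parts. Conversely, among the partitions into at most $m$ cliques, choose one with the fewest singletons. Some vertex $v$ lies in a part of size at least $3$. Let $M$ be a perfect matching of $K-v$.

Suppose that $\{u\}$ is a part. Follow the maximal path from $u$ that alternates between edges of $M$ and parts of size two. Every vertex in a part of size two is covered by $M$. So the path ends with an edge of $M$, at a vertex $w$ whose part does not have size two. Remove $w$ from its part, and replace $\{u\}$ and the parts of size two on the path by the edges of $M$ on the path. This decreases the number of singletons without increasing the number of parts, a contradiction. Hence all parts have size at least two, and they can be split into edges and triangles.

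By the claim, tightness is decidable in polynomial time. Take $t=|G|+2$ and $L(n')=\lceil n'/2\rceil$, using Item~\ref{d:lin} of Lemma~\ref{lem:density}. By~\eqref{eq:out}, $n'\leq2k'-2$.
\end{proof}

\subsection{Fixed-Parameter Algorithms}

In~\cite{Hav}, the dependence of the running time on $k$ is about $2^{q^{3k}}$ for $\DIC_q$ and $|\F|^{9k^2}$ for $\DMR_\F$. Our kernels give the following.

\begin{corollary}
For fixed $q\geq2$, $\DIC_q$ is solvable in time $n^{O(1)}+2^{q^{c_qk+O(\log k)}}$. For a fixed finite field $\F$, $\DMR_\F$ is solvable in time $n^{O(1)}+|\F|^{(1+o(1))k^2}$.
\end{corollary}

\begin{proof}
Compute a kernel $(G',k')$ on $n'$ vertices. For the first problem, $\Ind_q(G')$ can be computed in time $2^{q^{n'}}q^{O(n')}$~\cite{MMV}. For the second, enumerate the at most $2^{n'}|\F|^{k'(n'-k')}$ subspaces of dimension $k'$ by their reduced echelon forms. Test each by Gaussian elimination for being a linear storage code.
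\end{proof}

\section{A Lower Bound for Subgraph Kernels}\label{sec:lower}

We show that the three coding problems are $\mathsf{NP}$-hard on graphs in which almost all vertices lie on long paths. A subgraph kernel that is too small could be iterated on such a graph until all these paths are broken, and the problem is then easy.

\subsection{A Gap Problem}

Our starting point is the following theorem of Bellare, Goldwasser, Lund, and Russell~\cite{BGLR}, in the form used in~\cite{ABSS}.

\begin{theorem}\label{thm:setcover}
For every constant $c>1$, given a family $\calS$ of subsets of a set $U_0$ and an integer $1\leq K\leq|\calS|$, it is $\mathsf{NP}$-hard to distinguish the case where $K$ pairwise disjoint members of $\calS$ cover $U_0$ from the case where no cover has fewer than $cK$ members.
\end{theorem}

A \emph{fractional perfect matching} of a hypergraph $(U,\calT)$ assigns weights $x_T\geq0$ to the hyperedges so that $\sum_{T\ni u}x_T=1$ for all $u\in U$. Call it \emph{$d$-sparse} if every $u$ lies in at most $d$ hyperedges of positive weight.

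\begin{lemma}\label{lem:gap}
For every integer $d\geq1$, given a $3$-uniform hypergraph $(U,\calT)$ with $3$ dividing $|U|$, it is $\mathsf{NP}$-hard to distinguish the case where it has a perfect matching from the case where it has no $d$-sparse fractional perfect matching.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:setcover} with $c=d+1$, and put $r=3|U_0|$. Add $rK-|U_0|$ linearly ordered new elements, obtaining a set $U_1$ of size $rK$. Let $\calS_1$ consist of all sets $S\cup J$, where $S\in\calS$ and $J$ is an interval of $r-|S|$ new elements. In the first case of the theorem, some members of $\calS_1$ partition $U_1$. In the second case, no subfamily of $\calS_1$ covers every element between $1$ and $d$ times. Indeed, it would have at most $d|U_1|/r=dK$ members and would yield a cover of $U_0$.

We now use the standard ring gadget for three-dimensional matching~\cite{GJ}. For every $S=\{u_1,\ldots,u_r\}\in\calS_1$, add private elements $a_i,b_i,f_i$ for $i\in\mathbb{Z}_r$ and three kinds of triples: the triples $\{u_i,a_i,b_i\}$, the triples $\{b_i,a_{i+1},f_i\}$, and $r/3$ triples that partition $\{f_1,\ldots,f_r\}$. This defines $(U,\calT)$.

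A partition of $U_1$ gives a perfect matching: take the first and third kinds for the sets in the partition, and the second kind for all other sets. Conversely, each $a_i$ and each $b_i$ lies in exactly two triples. So a fractional perfect matching gives a common weight to the $r$ triples of the first kind of any one set. If it is $d$-sparse, the sets for which this weight is positive cover every element of $U_1$ between $1$ and $d$ times.
\end{proof}

\subsection{Graphs with Long Paths}

Let $(U,\calT)$ be a hypergraph as in Lemma~\ref{lem:gap}, and let $\ell$ be an odd positive integer. We define a graph $G_\ell$. It contains the elements of $U$ as vertices. For every $T\in\calT$ it contains a triangle $\Delta_T$ on the vertices $(T,u)$, $u\in T$. Each vertex $(T,u)$ is joined to $u$ by a path with $3\ell$ edges and new internal vertices. Put
\[\beta=\frac{3(3\ell-1)}{2}+2,\qquad k_\ell=\beta|\calT|+\frac{|U|}{3}.\]

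\begin{lemma}\label{lem:paths}
Let $\sigma$ be one of the three coding savings. Put $d=1$ for minrank and $d=\binom q2$ otherwise.
\begin{enumerate}
\item If $(U,\calT)$ has a perfect matching, then $\sigma(G_\ell)\geq k_\ell$.
\item If $\sigma(G_\ell)\geq k_\ell$, then $(U,\calT)$ has a $d$-sparse fractional perfect matching.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, we partition $G_\ell$ into cliques. If $T$ is in the perfect matching, cover its three paths, including their ends, by disjoint edges. This saves $3(3\ell+1)/2=\beta+1$. Otherwise, take $\Delta_T$ and cover the interiors of its three paths by disjoint edges. This saves $\beta$. The total is $k_\ell$.

For the second item, let $V$ be the vertex set of $G_\ell$. We have $\sigma^*(G_\ell)\geq k_\ell$. Fix an optimal storage code, which is linear in the case of minrank. For $S\subseteq V$, let $h(S)$ be the dimension of its projection to $S$ in the linear case. Otherwise, let $h(S)$ be the base-$q$ entropy of the restriction to $S$ of a uniformly random codeword. In both cases $h$ is monotone and submodular, $h(v)\leq1$ for every vertex $v$, and $h(V)\geq k_\ell$. We use the usual notation $h(X\mid Z)=h(X\cup Z)-h(Z)$ and $I(X;Y\mid Z)=h(X\mid Z)-h(X\mid Y\cup Z)\geq0$. Note that $h(v\mid Z)=0$ whenever $Z$ contains the neighbors of $v$.

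\smallskip\noindent\emph{Step 1: Weights on the paths.}
Call a vertex a \emph{joint} if it lies in $U$, or if it lies on one of the paths at a distance divisible by $3$ from the ends. Between consecutive joints of a path lie two adjacent vertices, which we call a \emph{link}. Every path has $\ell$ links. Let $e(T,u)$ be the link next to $u$ on the path to $(T,u)$, and let $P$ be the union of all links.

Order the links arbitrarily. Let $Z_e$ be the union of the links before $e$, and put
\[y_e=h(e\mid Z_e)-1,\qquad z_e=\max(y_e,0).\]
Suppose that a joint $w$ is adjacent to the vertex $a$ of a link $e=\{a,b\}$, and write $e\sim w$ in this case. The neighbors of $a$ are $w$ and $b$, so
\begin{equation}\label{eq:link}
I(w;e\mid Z_e)\geq I(w;a\mid b,Z_e)=h(a\mid b,Z_e)=h(e\mid Z_e)-h(b\mid Z_e)\geq y_e.
\end{equation}
By the chain rule and the non-negativity of $I$, every joint $w$ satisfies
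\begin{equation}\label{eq:joint}
0\leq h(w\mid P)\leq1-\sum_{e\sim w}z_e.
\end{equation}

\smallskip\noindent\emph{Step 2: A fractional perfect matching.}
Let $x_{T,u}$ be the smaller of the $z$-values of the first and last links on the path from $u$ to $(T,u)$, and put $x_T=\min_{u\in T}x_{T,u}$. By~\eqref{eq:joint}, the $z$-values of two consecutive links sum to at most $1$. Since $\ell$ is odd, we can pair up consecutive links while leaving out either the first or the last. So the $z$-values on this path sum to at most $(\ell-1)/2+x_{T,u}$.

Given $P$, any two vertices of $\Delta_T$ determine the third. Leave out a vertex $(T,u)$ with $x_{T,u}=x_T$, and apply~\eqref{eq:joint} to the other two. This gives
\[h(\Delta_T\mid P)\leq2-\sum_{u\in T}x_{T,u}+x_T.\]
The joints outside the triangles have all their neighbors in $P$, and $h(P)=\sum_e(1+y_e)$. Therefore
\begin{align*}
h(V)&\leq\sum_e(1+y_e)+\sum_Th(\Delta_T\mid P)\\
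&\leq\sum_e(1+z_e)+\sum_Th(\Delta_T\mid P)\;\leq\;\beta|\calT|+\sum_Tx_T.
\end{align*}
By~\eqref{eq:joint}, every $u\in U$ satisfies $\sum_{T\ni u}x_T\leq\sum_{T\ni u}z_{e(T,u)}\leq1$. Summing over $u$ gives $\sum_Tx_T\leq|U|/3$. As $h(V)\geq k_\ell$, all these inequalities are equalities. So $x$ is a fractional perfect matching, and
\begin{equation}\label{eq:tight}
y_{e(T,u)}=z_{e(T,u)}=x_T\qquad\text{for all }u\in T\in\calT.
\end{equation}
In the linear case $x$ is integral and hence $1$-sparse, which finishes that case.

\smallskip\noindent\emph{Step 3: Sparsity for non-linear codes.}
The argument above applies to every order of the links. Swapping two consecutive links in the order changes $y$ on at most those two links. By~\eqref{eq:tight}, $x_T$ is the common $y$-value of three distinct links, so the swap does not change it. Hence $x$ does not depend on the order. Consequently, $h(e(T,u)\mid Z)=1+x_T$ for every union $Z$ of other links. In particular, the contents of the links $e(T,u)$ are mutually independent random variables.

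Fix $u\in U$. Let $T_1,\ldots,T_g$ be the triples containing it, and put $e_i=e(T_i,u)$. Placing $e_i$ first in the order, we get $I(u;e_i)\geq x_{T_i}$ from~\eqref{eq:link}. Thus $\sum_iI(u;e_i)\geq1\geq h(u)$. The links $e_1,\ldots,e_g$ are independent and determine the symbol at $u$, so
\[h(e_1,\ldots,e_g\mid u)=\sum_ih(e_i)-h(u)\geq\sum_i\big(h(e_i)-I(u;e_i)\big)=\sum_ih(e_i\mid u).\]
They are therefore also mutually independent conditioned on the symbol at $u$. It follows that for each possible value $\gamma$ of this symbol, their conditional support is a product set $S_1^\gamma\times\cdots\times S_g^\gamma$. (A similar product structure appears in the analysis of odd cycles in~\cite{ARS}.)

For $\gamma\neq\gamma'$ these product sets are disjoint, so $S_i^\gamma\cap S_i^{\gamma'}=\emptyset$ for some $i$. Choose one such index for each pair of values. We obtain a set $J$ of at most $\binom q2$ indices such that the links $e_j$ with $j\in J$ already determine the symbol at $u$. For $i\notin J$, the link $e_i$ is independent of these links, so $x_{T_i}\leq I(u;e_i)=0$. Thus $x$ is $\binom q2$-sparse.
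\end{proof}

\subsection{Iterating the Kernel}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an algorithm $\mathcal{A}$ as in the statement exists, and let $k_*\geq1$ be a constant such that it works for all $k\geq k_*$. We solve the problem of Lemma~\ref{lem:gap}, with $d$ as in Lemma~\ref{lem:paths}, in polynomial time.

Given $(U,\calT)$, put $N=|U|+3|\calT|$, and choose an odd $\ell$, polynomial in $N$, with $(3\ell/2)^\delta>N$. By Lemma~\ref{lem:paths}, it suffices to decide the instance $(G_\ell,k_\ell)$. We maintain an equivalent instance $(G,k)$ in which $G$ is a subgraph of $G_\ell$, and we write $n=|G|$.

Deleting the at most $N$ vertices of $G$ that lie in $U$ or in the triangles leaves a union of paths. Hence $\alpha(G)\geq(n-N)/2$, and Lemma~\ref{lem:basic} gives $\sigma(G)\leq(n+N)/2$. We apply the first applicable case below.
\begin{enumerate}
\item If $k>(n+N)/2$, the answer is NO.
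\item If $k<k_*$, the kernels of Section~\ref{sec:kernels} reduce $(G,k)$ to one of finitely many instances, whose answers are stored in a table.
\item If $n<3\ell$, then $G$ contains none of the long paths in full. Its only possible cycles are thus the triangles $\Delta_T$, so $G$ is chordal. For chordal graphs, $\alpha(G)=\overline\chi(G)$, and this number is computable in polynomial time~\cite{Gav}. By Lemma~\ref{lem:basic}, $\sigma(G)=n-\alpha(G)$, which decides the instance.
\item Otherwise, replace $(G,k)$ by the output of $\mathcal{A}$ and repeat.
\end{enumerate}
In the last case the number of vertices decreases. Indeed, if $k\leq n/2$, then $2k-k^\delta<n$. If $k>n/2$, then $2k-k^\delta\leq n+N-(3\ell/2)^\delta<n$. So there are at most $|G_\ell|$ calls to $\mathcal{A}$, each on an instance of polynomial size. It follows that $\mathsf{P}=\mathsf{NP}$.
\end{proof}

\end{document}
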